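\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title[Confidence bands]{Second order minimax rates and adaptation for copula confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The usual confidence band of level $1-\alpha$ for a bivariate copula $C$ has
half-width $q_C/\sqrt n$, where $q_C$ is a quantile of a Gaussian supremum. We
find the order of the best possible improvement, within a class of copulas with
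positive densities and controlled second derivatives. Over a H\"older ball of
smoothness $s\ge2$ centered at the independence copula, no band can lower $q_C$
uniformly by more than a constant times $n^{-1/(4s-2)}$. One rank-based band,
built from kernel estimators with data-driven weights, gains this order for all
$s$ in any given range $[2,\bar s]$, with no logarithmic loss. For large $n$ its
coverage is at least $1-\alpha$ on the whole class.
\end{abstract}

\maketitle

\section{Introduction}

Consider a random pair $(X,Y)$ with distribution function $H$ and continuous
margins $F_1,F_2$. By Sklar's theorem \cite{skl},
$$H(x,y)=C(F_1(x),F_2(y))$$
for a unique copula $C$, the distribution function of $(U,V)=(F_1(X),F_2(Y))$.
Given $n$ independent copies of the pair, let $(\hat U_i,\hat V_i)$ be their
ranks divided by $n+1$. The empirical copula of Deheuvels \cite{deh} (1979) and
its kernel smoothing are
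\begin{align*}
C_n(z)&=\frac1n\sum_{i=1}^n\I\{\hat U_i\le z_1,\hat V_i\le z_2\},\\
\hat C_{n,h}(z)&=\frac1n\sum_{i=1}^n
\bar k\Big(\frac{z_1-\hat U_i}{h}\Big)\bar k\Big(\frac{z_2-\hat V_i}{h}\Big),
\end{align*}
where $\bar k(t)=\int_{-\infty}^tk$ for a symmetric kernel $k$. Away from the
boundary, $\hat C_{n,h}$ is both the mirror-reflection estimator of Gijbels and
Mielniczuk \cite{gm} (1990) and the local linear estimator of Chen and Huang
\cite{ch} (2007), in the rank-based forms of Omelka \textit{et al.} \cite{ogv}
(2009).

Ba, Seck and Lo \cite{bsl,bsl2} (2016) study the maximal deviation of kernel
copula estimators uniformly in the bandwidth. Their aim is a confidence band
whose bandwidth is chosen from the data. Their bounds are of first order, as are
the limit theorems in \cite{frw,ogv,seg}. In those theorems the smoothed and the
unsmoothed estimators have the same limit,
\begin{equation}\label{G}
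\G_C(z)=\B_C(z)-C_1(z)\B_C(z_1,1)-C_2(z)\B_C(1,z_2).
\end{equation}
Here $C_1,C_2$ are the partial derivatives of $C$, and $\B_C$ is the centered
Gaussian field with covariance $C(z\wedge z')-C(z)C(z')$. All these estimators
therefore lead to the half-width $q_C/\sqrt n$, where $q_C$ is the
$(1-\alpha)$-quantile of the supremum of $|\G_C|$. This leaves two questions.
How much narrower can \emph{any} band be if $C$ is smooth? Can this gain be
obtained, without loss of coverage, when the smoothness is unknown?

For quadratic loss the value of smoothness is well understood. Reiss \cite{rei}
(1981) and Falk \cite{fal} (1983) computed the deficiency of the empirical
distribution function relative to kernel estimators. Golubev and Levit \cite{gl}
(1996) solved the second order minimax problem, and found a relative gain of
order $n^{-1/(2s-1)}$ for distribution functions with $s$ derivatives. For
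copulas, a reduction in pointwise variance is proved in \cite{ch}, and a
reduction in Kolmogorov distance is observed in the simulations of \cite{ogv}.
For the supremum norm, the optimality results known to us, from Dvoretzky,
Kiefer and Wolfowitz \cite{dkw} (1956) to Gin\'e and Nickl \cite{gn1} (2010),
stop at the first order.

We answer both questions up to constant factors. For $s\ge2$ the minimax gain is
of order $n^{-1/(4s-2)}$, the square root of the gain under quadratic loss. It
is attained adaptively over any bounded range of $s$. This contrasts with bands
for densities, which cannot adapt (Low \cite{low}, 1997) unless a condition such
as self-similarity is imposed \cite{gn2}.

The lower bound rests on Anderson's inequality \cite{and}. H\"older balls call
for bounded priors, whose posteriors are not symmetric. We restore symmetry by
one sweep of a Gibbs sampler, followed by the classical representation of a
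unimodal law as a mixture of uniform laws. The upper bound uses a softened form
of Lepski's rule \cite{lep}. It also uses the Bessel process seen from the
maximum of a Brownian path, by which Asmussen, Glynn and Pitman \cite{agp}
(1995) described the error of a discretized maximum. No result of \cite{bsl} is
needed.

Section 2 states the results. Section 3 deduces them from two propositions on
the maximum of $\G_C$, and the Appendix proves these propositions.

\section{Main results}

Fix $\alpha\in(0,1)$ and $L\ge1$. Write $\|\cdot\|$ for the supremum norm on
$(0,1)^2$, and let $F_C(x)=\PP(\|\G_C\|\le x)$, so that $F_C(q_C)=1-\alpha$. Let
$\cC$ be the set of copulas whose first partial derivatives exist and are
locally Lipschitz on $(0,1)^2$, and which satisfy almost everywhere
\begin{gather*}
|C_{11}(u,v)|\le\frac{L}{u(1-u)},\qquad |C_{22}(u,v)|\le\frac{L}{v(1-v)},\\
\{uv(1-u)(1-v)\}^{L}\le C_{12}(u,v)\le\{uv(1-u)(1-v)\}^{-L}.
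\end{gather*}
For suitable $L$, this covers the nondegenerate Gaussian, Student, Frank and
Gumbel copulas, and the Clayton copulas with positive parameter (see \cite{ogv}
for the upper bounds).

Let $\|\cdot\|_s$ be the H\"older norm of order $s$. For integer $s$ it requires
the derivatives of order $s-1$ to be Lipschitz. With $\Pi(u,v)=uv$, put
$$\cC_s(M)=\{C\in\cC:\|C-\Pi\|_s\le M\},\qquad \gamma_n(s)=n^{-1/(4s-2)}.$$

\begin{theorem}\label{t1}
Let $s\ge2$ and $M>0$. There are constants $K$ and $n_0$ such that, for
$n\ge n_0$, every estimator $T_n$ satisfies
$$\inf_{C\in\cC_s(M)}\PP_C\big\{\sqrt n\,\|T_n-C\|\le q_C-K\gamma_n(s)\big\}
\le1-\alpha-\gamma_n(s).$$
This holds even if $T_n$ may use the true margins.
\end{theorem}

We now construct a band that attains this order. Fix $\bar s\ge2$. Let $k$ be a
symmetric $C^\infty$ kernel supported in $[-1,1]$, with
\begin{equation}\label{ker}
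\int k=1,\qquad\int t^jk(t)\,dt=0\quad(1\le j\le\bar s),\qquad
\int|t|^{1/2}k(t)\,dt>0.
\end{equation}
Such kernels exist because $|t|^{1/2}$ is not a polynomial. Let $\chi\ge0$ be a
$C^\infty$ function supported in $[1/4,3/4]^2$, with maximum $1$. Let $\cH$ be
the set of powers of $2$ in $[n^{-2/5},n^{-1/(2\bar s)}]$.

Put $\ell=\lceil(\log n)^{32}\rceil$. For $h\in\cH$, cut the plane into square
\emph{cells} of side $h$, and group them into square \emph{blocks} of $\ell^2$
cells. Define the seminorm
$$N_h(f)=h^{-1/2}\max_{\text{blocks }B}\Big(\ell^{-2}
\sum_{\text{cells }I\subset B}\ \sup_I\,(|f|+h|\nabla f|)^8\Big)^{1/8}.$$
Given positive constants $t_0$ and $a$, set
\begin{gather}
\hat t_h=\sqrt n\,N_h\big(\chi\cdot(\hat C_{n,2h}-\hat C_{n,h})\big),\nonumber\\
\hat p_h\propto\sqrt h\,\exp\{-(\log n)^2(\hat t_h-t_0)_+\},\qquad
\sum_{h\in\cH}\hat p_h=1,\label{wts}\\
\tilde C_n=C_n+a\chi\sum_{h\in\cH}\hat p_h\,(\hat C_{n,2h}-\hat C_{n,h}).\nonumber
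\end{gather}

The critical value comes from the multiplier bootstrap of R\'emillard and
Scaillet \cite{rs}. In \eqref{G}, replace $C_1,C_2$ by difference quotients of
$C_n$ with step $n^{-1/4}$. Replace $\B_C(z)$ by
$n^{-1/2}\sum_i\varepsilon_i(\I\{(\hat U_i,\hat V_i)\le z\}-C_n(z))$, with
independent standard normal $\varepsilon_i$. Let $\hat q_n$ be the conditional
$(1-\alpha)$-quantile of the supremum of the absolute value of this field over
$$Q=[\delta_n,1-\delta_n]^2,\qquad\delta_n=(\log n)^{-8}.$$
For a constant $b>0$, the band is $\tilde C_n\pm\hat\rho_n/\sqrt n$, where
$$\hat\rho_n=\hat q_n-b\sum_{h\in\cH}\hat p_h\sqrt h .$$

\begin{theorem}\label{t2}
There are $t_0,a,b>0$, depending only on $\alpha,L,\bar s,k,\chi$, for which the
following statements hold.
\begin{itemize}
\item[(i)] For all large $n$,
$$\inf_{C\in\cC}\PP_C\big\{\sqrt n\,\|\tilde C_n-C\|\le\hat\rho_n\big\}
\ge1-\alpha.$$
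\item[(ii)] For each $s\in[2,\bar s]$ and $M>0$ there is $c>0$ such that, for
all large $n$,
$$\inf_{C\in\cC_s(M)}\PP_C\big\{\hat\rho_n\le q_C-c\gamma_n(s)\big\}\ge1-1/n.$$
This remains true if the H\"older norm in $\cC_s(M)$ is taken over $[1/8,7/8]^2$
only.
\end{itemize}
\end{theorem}

Say that a band $T_n\pm\rho_n/\sqrt n$, with $\rho_n$ possibly random,
\emph{gains $g$} on a class if, for every $C$ in the class, it covers $C$ with
probability at least $1-\alpha$ and $\PP_C(\rho_n\le q_C-g)\ge1-1/n$. A band of
variable width is judged by its largest half-width.

\begin{corollary}\label{c1}
Let $s\ge2$ and $M>0$, and let $g_n^*$ be the supremum of the gains of all bands
on $\cC_s(M)$. There are $c,K>0$ such that, for all large $n$,
$$c\,n^{-1/(4s-2)}\le g_n^*\le K\,n^{-1/(4s-2)}.$$
\end{corollary}

The first inequality follows from Theorem \ref{t2}. The second follows from
Theorem \ref{t1}, because $1/n<\gamma_n(s)$.

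\medskip
\noindent\textbf{Remark.}
\begin{itemize}
\item[1)] By Lemmas \ref{l1} and \ref{l2} below, the exact quantile of
$\sqrt n\|C_n-C\|$ is $q_C+o(n^{-1/5})$. Smoothness $s$ is thus worth of the
order of $n^{1-1/(4s-2)}$ extra observations. With bounded second derivatives,
the smoothness considered in \cite{bsl}, this is $n^{5/6}$.
\item[2)] It matters that (i) has no error term. Any band could be narrowed by
$\gamma_n(s)/\sqrt n$ if a vanishing loss of coverage were allowed.
\item[3)] The results concern orders. We do not identify the best constants, and
the tuning is chosen for the proof and not for moderate samples. The copulas
used for Theorem \ref{t1} approach $\Pi$. We do not prove a lower bound
localized at other copulas.
\end{itemize}

\section{Proofs}

The letters $c,K$ denote positive constants that may change from line to line,
and $n$ is large. An event holds \emph{with overwhelming probability} (w.o.p.)
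if its complement has probability $O(n^{-d})$ for every $d$. We write
$\xi\prec y$ if $|\xi|\le y(\log n)^K$ w.o.p., and use the same notation for
deterministic quantities. All bounds are uniform in $C\in\cC$ and $h\in\cH$.
Probability spaces are enlarged when needed.

Let $W$ be Gaussian white noise with control measure $dC$. We take
$\B_C(z)=W(\I_{[0,z]}-C(z))$, and define $f_z$ by $\G(z)=\G_C(z)=W(f_z)$. We use
the standard properties of Gaussian measures \cite{bog}: log-concavity,
concentration, Dudley's bound, the Cameron--Martin formula and the
Khatri--\v Sid\'ak inequality. In particular, consider a centered Gaussian field
on a rectangle in $[0,1]^2$. If its standard deviations are at most
$y\ge n^{-K}$, and its increments have variance at most $n^K|z-z'|$, then its
supremum norm is $\prec y$.

\subsection{Two lemmas}

\begin{lemma}\label{l1}
\begin{itemize}
\item[(a)] Let $\varphi(z)=\int_{[0,z]}\varphi_{12}$ be nonzero and compactly
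supported in $(0,1)^2$, with $\varphi_{12}$ bounded. Put
$\nu^{-2}=\int\varphi_{12}^2/C_{12}$ and $\xi=\nu^2W(\varphi_{12}/C_{12})$. Then
$\xi\sim N(0,\nu^2)$, and $\xi$ is independent of $\G-\xi\varphi$.
\item[(b)] Fix $x_0>0$. Then $F_C(x_0)\ge c$. For every seminorm
$N\le2\|\cdot\|$, the law of $N(\G)$ has a density bounded by $K$ on
$[x_0,\infty)$.
\item[(c)] We have $c\le q_C\le K$, and $F_C'\ge c$ almost everywhere on
$[q_C-c,q_C+c]$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from
$\mathrm{Cov}(\G(z),\xi)=\nu^2\int f_z\varphi_{12}=\nu^2\varphi(z)$.

We have $\|\G\|\le3\|\B_C\|$, and the increments of $\B_C$ have variance at most
$2|z-z'|$. Hence there is a fixed finite grid such that, with probability at
least $1/2$, $\B_C$ oscillates by at most $x_0/6$ on each of its squares. The
Khatri--\v Sid\'ak inequality, applied to the values on the grid, gives
$F_C(x_0)\ge c$. The distribution function $F$ of $N(\G)$ is log-concave, and
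$F(x_0/2)\ge c$. So $F'\le F'/F\le2|\log F(x_0/2)|/x_0$ on $[x_0,\infty)$. This
proves (b).

Dudley's bound gives a fixed $x_1$ with $F_C(x_1)\ge1-\alpha/4$, so $q_C\le x_1$.
Part (a) with $\varphi=\chi$ bounds the largest variance of $\G$ from below, so
$q_C\ge c$. By (b), $c\le F_C\le1-\alpha/2$ near $q_C$. There, log-concavity
gives $F_C'(x)\ge F_C(x)\log\{F_C(x_1)/F_C(x)\}/x_1\ge c$.
\end{proof}

Let $\alpha_n$ be the empirical process of the $(U_i,V_i)$. The next lemma
collects approximations of a known kind (see Rio \cite{rio}, Stute \cite{stu}
and Segers \cite{seg}), in the uniform form that we need.

\begin{lemma}\label{l2}
The sample and $\B_C$ can be coupled so that
$$\|\alpha_n-\B_C\|\prec n^{-1/4},\qquad
\sup_Q|\sqrt n(C_n-C)-\G|\prec n^{-1/4}.$$
Outside $Q$, both $\sqrt n(C_n-C)$ and $\G$ are uniformly $O(1/\log n)$ w.o.p.
Moreover $\hat q_n-q_C\prec n^{-1/4}$.
\end{lemma}

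\begin{proof}
For $y\ge n^{-1/2}$, the oscillations of $\alpha_n$ and $\B_C$ over distance $y$
are at most $K\sqrt y\log n$ w.o.p. For $\alpha_n$ this follows from Bernstein's
inequality on a grid of mesh $1/n$ and monotonicity. It therefore suffices to
couple on the grid of mesh $1/m$, where $m=\lceil\sqrt n\rceil$.

First let the sample size be Poisson with mean $n$. The counting processes of
the second coordinates in the $m$ vertical strips are independent time-changed
Poisson processes. Couple each one with a Brownian motion by the
Koml\'os--Major--Tusn\'ady theorem \cite{kmt}, independently across strips. At a
fixed height the errors are independent and centered, with subexponential norm
$O(\log n)$. Their partial sums are therefore $\prec\sqrt m$. Subtract $C(z)$
times the value at $(1,1)$. This approximates
$\sum_i(\I\{(U_i,V_i)\le z\}-C(z))$ by $\sqrt n\,\B_C(z)$ on the grid, with
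error $\prec n^{1/4}$. Returning to sample size $n$ adds or removes
$\prec\sqrt n$ centered terms, whose sum is again $\prec n^{1/4}$.

Let $z'$ be the pair of empirical marginal quantiles of the $(U_i,V_i)$, of
orders $z_1$ and $z_2$. Up to $O(n^{-1/2})$,
\begin{equation}\label{st}
\sqrt n(C_n-C)(z)=\alpha_n(z')+\sqrt n\{C(z')-C(z)\},\qquad
\sqrt n(z_1'-z_1)=-\alpha_n(z_1',1),
\end{equation}
and likewise for $z_2'$. Thus $z'-z\prec n^{-1/2}$. The second derivatives of
$C$ are $\prec1$ near $Q$, so Taylor's formula gives the approximation on $Q$.

Outside $Q$, by symmetry and reflection, we may assume $z_1\le\delta_n$. The
function $C_2(z_1,\cdot)$ is nonnegative, has integral at most $\delta_n$, and is
$K\delta_n^{-1/2}$-Lipschitz on $[\sqrt{\delta_n}/2,1-\sqrt{\delta_n}/2]$. So it
is at most $K\delta_n^{1/4}$ there. If $z_2$ is within $\sqrt{\delta_n}$ of $0$
or $1$, we use the oscillation bound instead. In both cases the terms of
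\eqref{G} and \eqref{st} are $O(\delta_n^{1/4}\log n)$ w.o.p.

In the bootstrap field, replace the difference quotients by $C_1,C_2$, and
replace $Q$ by a grid of mesh $1/(n+1)$. The error is $\prec n^{-1/4}$. The
covariances then differ from those of $\G$ by $\prec n^{-1/2}$. By Lemma
\ref{l1}(a), the variances of $\G$ on $Q$ are at least $(\log n)^{-K}$. We apply
the Gaussian comparison inequality of \cite{cckk}: if two centered Gaussian
vectors in $\mathbb R^p$ have covariances within $\Delta$ of each other, and one
has all variances at least $1$, then their distribution functions differ by at
most $K\sqrt\Delta\log p$. After rescaling, the laws of the two maxima are within
$\prec n^{-1/4}$ in Kolmogorov distance. Lemma \ref{l1}(b),(c) completes the
proof.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\textbf{The prior.} The wavelets of Cohen, Daubechies and Vial \cite{cdv} give
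an orthonormal basis of the mean-zero functions in $L^2[0,1]$, arranged in levels
$j\ge0$. A function of level $j$ is supported in an interval of length
$O(2^{-j})$, and its derivative of order $d\le s+1$ is $O(2^{j(d+1/2)})$. Any
interval of length $2^{-j}$ meets $O(1)$ of these supports.

Let $e_\lambda$ run through the tensor products. For $\lambda$ of level
$(j_1,j_2)$, write $|\lambda|=j_1+j_2$ and $m=\max(j_1,j_2)$. The primitive
$E_\lambda(z)=\int_{[0,z]}e_\lambda$ is supported in the same rectangle as
$e_\lambda$, and vanishes on the boundary of the unit square. For coefficients
$|y_\lambda|\le1$ on one level,
\begin{equation}\label{wav}
\begin{gathered}
\Big\|\sum y_\lambda e_\lambda\Big\|\le K2^{|\lambda|/2},\qquad
\Big\|\sum y_\lambda E_\lambda\Big\|\le K2^{-|\lambda|/2},\\
\Big\|\sum y_\lambda E_\lambda\Big\|_s\le K2^{sm-|\lambda|/2}.
\end{gathered}
\end{equation}

Let $J$ be the largest integer with $2^J\le c_0n^{1/(2s-1)}$, where $c_0\le1$ is
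a small constant. Then $2^{-J/2}\asymp\gamma_n(s)$ and $2^J\le n^{1/3}$. Put
$$A_\lambda=\min\big\{2^{5(J-m)/4},\ 2^{5J/8-|\lambda|/2}\big\}.$$
Call $\lambda$ \emph{active} if $A_\lambda\ge1$. There are $O(J^2)$ active
levels, and on them $m\le J$ and $2^{|\lambda|/2}\le n^{5/24}$. For active
$\lambda$, let the $\theta_\lambda$ be independent and uniform on
$[-A_\lambda,A_\lambda]$. Set
$$C_\theta=\Pi+n^{-1/2}\sum\theta_\lambda E_\lambda,\qquad
c_\theta=1+n^{-1/2}\sum\theta_\lambda e_\lambda.$$
Since $s-1/2>5/4$, \eqref{wav} gives
\begin{equation}\label{small}
\|C_\theta-\Pi\|_s\le Kn^{-1/2}2^{(s-1/2)J}\le Kc_0,\qquad
\|c_\theta-1\|\le KJ^2n^{-7/24}\le n^{-1/4}.
\end{equation}
For small $c_0$, each $C_\theta$ is therefore a copula in $\cC_s(M)$, with
density $c_\theta$.

At independence, $\G_\Pi=\sum_\lambda\eta_\lambda E_\lambda$, summed over all
$\lambda$, with independent standard normal $\eta_\lambda=\int e_\lambda\,d\B_\Pi$.
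The next proposition measures the effect of deleting some of these terms.

\begin{proposition}\label{p1}
Let $\tau$ maximize $|\G_\Pi|$. For each $\lambda$, let $b_\lambda\in\{0,1\}$ be
a function of $\eta_\lambda$ and of auxiliary variables independent of $\G_\Pi$.
Suppose that $\PP(b_\lambda=1\mid\G_\Pi)\le K(1+|\eta_\lambda|)/A_\lambda$, and
put $D=\sum_\lambda b_\lambda|\eta_\lambda E_\lambda(\tau)|$. Then, for fixed
$x_0>0$ and all $x\ge x_0$,
$$\PP(x<\|\G_\Pi\|\le x+D)\le K2^{-J/2}.$$
\end{proposition}

\noindent\textbf{A product posterior.} Let $\cX=((U_i,V_i))_{i\le n}$ be a sample
from $c_\theta$, and put $Z_\lambda=n^{-1/2}\sum_ie_\lambda(U_i,V_i)$ for active
$\lambda$. By Bernstein's inequality,
\begin{equation}\label{Z}
|Z_\lambda-\theta_\lambda|\le\tfrac14\log n\quad\text{w.o.p.}
\end{equation}
Let $P_\lambda$ be the law $N(Z_\lambda,1)$ conditioned on
$[-A_\lambda,A_\lambda]$. We construct $\theta^*$ and $\theta'$ such that
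\begin{itemize}
\item $(\theta^*,\cX)$ has the law of $(\theta,\cX)$;
\item given $\cX$, the $\theta'_\lambda$ are independent with laws $P_\lambda$;
\item $\max_\lambda|\theta^*_\lambda-\theta'_\lambda|\prec n^{-1/4}$.
\end{itemize}

Fix $\lambda$, and let $\theta(t)$ be $\theta$ with $\theta_\lambda$ replaced by
$t$. Let $P_\lambda^*$ be the law of $\theta_\lambda$ given $\cX$ and the other
coordinates. Its density with respect to $P_\lambda$ is $e^{\rho(t)}$, where
$$\rho'(t)=t-n^{-1/2}\sum_i\big\{e_\lambda(1-1/c_{\theta(t)})\big\}(U_i,V_i).$$
Given $\theta$, this has mean
$(t-\theta_\lambda)\int e_\lambda^2(1-1/c_{\theta(t)})$. By \eqref{small}, its
variance is $O(n^{-1/2})$. Apply Bernstein's inequality on a fine grid of values
of $t$, noting that $|\rho''|\le n^K$, and use \eqref{Z}. We obtain a
deterministic $\vartheta\prec n^{-1/4}$ such that, w.o.p., $|\rho'|\le\vartheta$
on
$$I=[-A_\lambda,A_\lambda]\cap[Z_\lambda-\log n,Z_\lambda+\log n].$$

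Once all three laws are conditioned on $I$, the law $P^*_\lambda$ lies between
$N(Z_\lambda-\vartheta,1)$ and $N(Z_\lambda+\vartheta,1)$ in likelihood ratio
order. The quantiles of $N(y,1)$ conditioned on $I$ are nondecreasing in $y$.
They are also $1$-Lipschitz in $y$, because those of $N(0,1)$ conditioned on
$I-y$ are nonincreasing. Hence the quantile coupling of the conditioned versions
of $P_\lambda^*$ and $P_\lambda$ has error at most $\vartheta$. By \eqref{Z}, a
draw from $P_\lambda^*$ lies in $I$ w.o.p. So does a draw from $P_\lambda$,
because $Z_\lambda$ is within $\frac14\log n$ of the interval
$[-A_\lambda,A_\lambda]$, whose length is at least $2$. Thus $P_\lambda^*$ and
$P_\lambda$ can be coupled within $\vartheta$ w.o.p.

Now visit the active indices in turn. At each one, draw
$(\theta^*_\lambda,\theta'_\lambda)$ from this coupling and replace
$\theta_\lambda$ by $\theta_\lambda^*$. This update preserves the joint law with
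$\cX$, so the bounds above apply at every step. The law of $\theta'_\lambda$
given $\cX$ and the earlier steps is $P_\lambda$. The three properties follow,
and \eqref{wav} gives $\sqrt n\|C_{\theta^*}-C_{\theta'}\|\prec n^{-1/4}$.

\medskip
\noindent\textbf{A symmetric posterior.} Put $y_\lambda=Z_\lambda-\theta'_\lambda$
and $u_\lambda=(y_\lambda^2+2\zeta_\lambda)^{1/2}$, where the $\zeta_\lambda$ are
standard exponential and independent of everything else. Given $\cX$, the density
of $(y_\lambda,u_\lambda)$ is proportional to
$$ue^{-u^2/2}\,\I\{|y|<u,\ |Z_\lambda-y|\le A_\lambda\}.$$
Call an active $\lambda$ \emph{good} if $|Z_\lambda|+u_\lambda\le A_\lambda$.
Condition on $\cX$, on all the $u_\lambda$, and on $y_\lambda$ for every
$\lambda$ that is not good. The remaining $y_\lambda$ are then independent and
uniform on $[-u_\lambda,u_\lambda]$. Their joint law is symmetric and
log-concave.

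The set $S$ of their values for which $\sqrt n\|T_n-C_{\theta'}\|\le x$ is
convex. By log-concavity, $\frac12(S-S)$ is at least as probable as $S$. On
$\frac12(S-S)$ we have $\|\sum_{\rm good}y_\lambda E_\lambda\|\le x$. Therefore
\begin{equation}\label{and}
\PP\big(\sqrt n\|T_n-C_{\theta'}\|\le x\big)\le
\PP\Big(\Big\|\sum_{\rm good}y_\lambda E_\lambda\Big\|\le x\Big).
\end{equation}

\noindent\textbf{Conclusion.} Given $\theta^*$, apply Lemma \ref{l2} to $\cX$.
Write the bridge as $W_0(\sqrt{c_{\theta^*}}(\I_{[0,z]}-C_{\theta^*}(z)))$, with
$W_0$ a standard white noise. The conditional law of $W_0$ is fixed, so $W_0$ is
independent of $\theta^*$. Define $\B_\Pi$ and $\G_\Pi$ from $W_0$. By
\eqref{small},
$$\|\alpha_n-\B_\Pi\|\prec n^{-1/4},\qquad
\|\G_{C_{\theta^*}}-\G_\Pi\|\prec n^{-1/4}.$$
These bounds hold conditionally on each value of $\theta^*$. In particular
$|q_{C_\theta}-q_\Pi|\le n^{-1/5}$ for every $\theta$.

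Since $Z_\lambda-\theta^*_\lambda=\int e_\lambda\,d\alpha_n$, integration by
parts gives
$$y_\lambda-\eta_\lambda\prec2^{|\lambda|/2}n^{-1/4}\le n^{-1/24}.$$
By \eqref{wav}, replacing $y_\lambda$ by $\eta_\lambda$ in \eqref{and} changes
the norm by $\prec n^{-1/4}$. Set $b_\lambda=1$ if $\lambda$ is inactive, or if
$$|\theta_\lambda^*|>A_\lambda-2|\eta_\lambda|-\sqrt{2\zeta_\lambda}-1,$$
and $b_\lambda=0$ otherwise. These variables satisfy the hypothesis of
Proposition \ref{p1}. W.o.p., every $\lambda$ with $b_\lambda=0$ is good, and
then evaluation at $\tau$ gives
$\|\sum_{\rm good}\eta_\lambda E_\lambda\|\ge\|\G_\Pi\|-D$. Consequently, for
$x\ge q_\Pi/2$,
\begin{align*}
\E\,\PP_{C_\theta}\big(\sqrt n\|T_n-C_\theta\|\le x\big)
&\le\PP\big(\|\G_\Pi\|-D\le x+n^{-1/5}\big)+1/n\\
&\le F_\Pi(x)+K\gamma_n(s).
\end{align*}
We used Proposition \ref{p1}, Lemma \ref{l1}(b) and $\gamma_n(s)\ge n^{-1/6}$.
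Take $x=q_\Pi+n^{-1/5}-K'\gamma_n(s)$. By Lemma \ref{l1}(c), the last bound is at
most $1-\alpha-\gamma_n(s)$ when $K'$ is a large enough constant. \qed

\subsection{Proof of Theorem \ref{t2}}\label{s33}

Put $k_2(t)=k(t/2)/2$, $\psi=k\otimes k-k_2\otimes k_2$ and
$\psi_h=h^{-2}\psi(\cdot/h)$. Define
$$D_hf=\chi\cdot(\psi_h*f),\qquad\mu_h=\sqrt n\,D_hC.$$
Then $\tilde C_n=C_n-a\sum\hat p_hD_hC_n$ and $\hat t_h=N_h(\sqrt nD_hC_n)$. By
\eqref{ker}, convolution with $\psi$ or with its derivatives annihilates
polynomials of degree at most $\bar s$.

\medskip
\noindent\textbf{The weights are nearly deterministic.} On a cell,
$|D_hf|+h|\nabla D_hf|$ is at most $K$ times the oscillation of $f$ within
distance $3h$ of the cell. For $f=\G$, this oscillation has eighth moment
$O(h^4)$ near the support of $\chi$. So the contribution of each block to
$N_h(D_h\G)$ has mean at most $K$.

Next take $f(z)=\int f_z\,\omega\,dC$, with $\int\omega^2dC\le1$. Near the cell
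in column $i$ and row $j$, its oscillation is at most $K\sqrt h(s_i+s_j')+Kh$.
Here $s_i^2$ and $s_j'^2$ are the integrals of $\omega^2dC$ over strips of width
$7h$ around that column and row. Since $\sum s_i^2+\sum s_j'^2\le K$, we get
$N_h(D_hf)\le K\ell^{-1/8}$. Thus $N_h(D_h\G+\mu_h)$ is a
$K(\log n)^{-4}$-Lipschitz function of the white noise. So is the contribution of
each block to $N_h(D_h\G)$.

Gaussian concentration now gives $\E N_h(D_h\G)\le K_0$ for a constant $K_0$. Put
$t_h=\E N_h(D_h\G+\mu_h)$. Since $n^{-1/4}h^{-1/2}\le n^{-1/20}$, concentration
and Lemma \ref{l2} give $|\hat t_h-t_h|\le K(\log n)^{-3}$ w.o.p. By Jensen's
inequality and the triangle inequality,
\begin{equation}\label{th}
N_h(\mu_h)\le t_h\le N_h(\mu_h)+K_0.
\end{equation}
Choose $t_0=K_0+1$. Define $p_h$ as in \eqref{wts}, with $t_h$ in place of
$\hat t_h$, and put $g=\sum p_h\sqrt h$. With $\epsilon_n=K/\log n$, we have
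w.o.p.
\begin{equation}\label{stab}
|\hat p_h-p_h|\le\epsilon_np_h\qquad(h\in\cH).
\end{equation}

\noindent\textbf{The width.} If the H\"older norm of $C-\Pi$ on $[1/8,7/8]^2$ is
at most $M$, then $N_h(\mu_h)\le KM\sqrt n\,h^{s-1/2}$. By \eqref{th}, there is
$h_*\in\cH$ with $h_*\asymp n^{-1/(2s-1)}$ and $t_{h_*}\le t_0$. The weights of
the smaller bandwidths add up to at most $3p_{h_*}$. So the bandwidths $h\ge h_*$
carry weight at least $1/4$, and
$$g\ge\tfrac14\sqrt{h_*}\ge c\gamma_n(s).$$
Together with \eqref{stab} and Lemma \ref{l2}, this proves (ii). The case $s=2$
applies to all of $\cC$, so that always
\begin{equation}\label{g}
cn^{-1/6}\le g\le n^{-1/(4\bar s)}.
\end{equation}

\noindent\textbf{The coverage.} Let $\varphi$ be a product of two trapezoids,
equal to $1$ on $Q$ and supported in $[\delta_n/2,1-\delta_n/2]^2$. By Lemma
\ref{l1}(a), $\G=\G^\circ+\xi$ on $Q$, where $\xi\sim N(0,\nu^2)$ is independent
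of $\G^\circ$, $\nu\le K$ and $1/\nu\prec1$. Let $\phi_\nu$ be the density of
$\xi$. For $x>0$, put
\begin{gather*}
S^\pm=\max_Q(\pm\G^\circ),\qquad
\Psi(y,y')=\PP(y+\xi\le x,\ y'-\xi\le x),\\
\pi^\pm=\phi_\nu(x-S^\pm)\,\I\{S^++S^-<2x\}.
\end{gather*}
Then $\E\Psi(S^+,S^-)=\PP(\max_Q|\G|\le x)$, and $-\pi^\pm$ are the partial
derivatives of $\Psi$ at $(S^+,S^-)$. The sum $S^++S^-$ is the oscillation of
$\G$ on $Q$, so Lemma \ref{l1}(b) applies to it. Differentiating in $x$, the same
lemma gives $\E\pi^\pm\le K$ for $x\ge x_0$. Finally, let
$$\Delta_h(\mu)=\max_Q\G-\max_Q(\G-aD_h\G-a\mu).$$

\begin{proposition}\label{p2}
Fix $K_1>0$ and $0<x_0<x_1$. There are $a\in(0,1)$ and $c_1,K>0$ such that, for
large $n$,
$$\E\big[\pi^+\{\Delta_h(\mu)+\Delta_h(-\mu)\}\big]\ge c_1\sqrt h,\qquad
\E\big[\pi^+|\Delta_h(\mu)|\big]\le K\sqrt h.$$
This holds for all $C\in\cC$, $h\in\cH$ and $x\in[x_0,x_1]$, and for all
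deterministic $C^1$ functions $\mu$ supported in $[1/4,3/4]^2$ with
$N_h(\mu)\le K_1$.
\end{proposition}

We apply it with $K_1=t_0+1$ and $x=q_C-n^{-1/5}$, and this fixes $a$. A
bandwidth with $t_h>K_1$ has $p_h\le n\exp\{-(\log n)^2\}$. We drop these
bandwidths from all sums, at a cost smaller than any power of $1/n$. For the
others, \eqref{th} gives $N_h(\mu_h)\le K_1$, and hence
$\|\mu_h\|\le K_1\ell^{1/4}\sqrt h\prec\sqrt h$. Put
\begin{gather*}
\Delta_h^\pm=\max_Q(\pm\G)-\max_Q\{\pm(\G-aD_h\G-a\mu_h)\},\\
d^\pm=\sum p_h\big(\Delta_h^\pm-\epsilon_n|\Delta_h^\pm|-2b\sqrt h\big).
\end{gather*}
These variables are functions of $\G^\circ$, because $D_h$ annihilates constants.
Also $d^\pm\prec g$.

By convexity of the maximum,
$$\max_Q\Big\{\pm\Big(\G-a\sum\hat p_h(D_h\G+\mu_h)\Big)\Big\}
\le\max_Q(\pm\G)-\sum\hat p_h\Delta_h^\pm.$$
Outside $Q$ we have $\tilde C_n=C_n$. By Lemma \ref{l2} and \eqref{stab}, the
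following implication therefore holds w.o.p.: if $\max_Q(\pm\G)-d^\pm\le x$ for
both signs, then the band covers $C$. So the coverage is at least
$$\E\Psi(S^+-d^+,S^--d^-)-1/n.$$

The function $\Psi$ is $K/\nu$-Lipschitz. Its second derivatives are
$O(\nu^{-2})$ on $\{y+y'<2x\}$, and it vanishes elsewhere. Moreover $S^++S^-$ has
a bounded density near $2x$. Taylor's formula and \eqref{g} give
$$\E\Psi(S^+-d^+,S^--d^-)=\E\Psi(S^+,S^-)+\E[\pi^+d^++\pi^-d^-]+o(g),$$
since the remainder is $\prec g^2$. We have $\Delta_h^+=\Delta_h(\mu_h)$.
Replacing $W$ by $-W$ shows that $(\pi^-,\Delta_h^-)$ has the law of
$(\pi^+,\Delta_h(-\mu_h))$. By Proposition \ref{p2} and Lemma \ref{l1}(b), the
coverage is at least
$$1-\alpha-Kn^{-1/5}+(c_1-K\epsilon_n-Kb)\,g-o(g).$$
Choose $b$ with $Kb\le c_1/2$. By \eqref{g}, this bound exceeds $1-\alpha$ for
large $n$, which proves (i). \qed

\section*{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
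Write $\G=\G_\Pi$.

\medskip
\noindent\textbf{An estimate for one strip.} Let $I=[u_0,u_1]$ have small length
$\delta$, and suppose first that $I\subset[\sqrt\delta,1-\sqrt\delta]$. On
$I\times[0,1]$, write
$$\G(u,v)=\frac{1-u}{1-u_0}f(v)+N(u,v),\qquad f=\G(u_0,\cdot).$$
The field $N$ is independent of $f$, and $\|N\|/\sqrt\delta$ has Gaussian tails.
If the first factor of $e_\lambda$ is supported in $I$, then $\eta_\lambda$ is a
function of $N$, because that factor has mean zero. Let $Y\ge0$ be a function of
$N$ and of variables independent of $\G$. We claim that
\begin{equation}\label{strip}
\PP(\tau_1\in I,\ x<\|\G\|\le x+Y)\le K\delta\,(\E Y^2)^{1/2}+K\delta^3.\tag{A.1}
\end{equation}
For intervals closer to $0$ or $1$ this holds for any $Y$, since $|\G|$ exceeds
$x_0$ on the strip with probability $O(\delta^3)$.

To prove the claim, we may discard the event $\|N\|>x_0/2$. By symmetry we may
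also suppose that $\G(\tau)>0$. For $i\ge2$, put
$$V_i=\{v:2^{-i-1}\le v(1-v)\le2^{-i}\},\quad S_i=\max_{I\times V_i}\G,\quad
\nu_i^2=2^{-i}u_0(1-u_0).$$
The process $f$ is $\sqrt{u_0(1-u_0)}$ times a Brownian bridge. Its
Cameron--Martin space contains $\min\{1,2^{i+1}v(1-v)\}$, with norm of order
$1/\nu_i$. On $V_i$, therefore, $f$ is the sum of a normal variable with standard
deviation of order $\nu_i$ and an independent process. The maximum $S_i$
increases with this variable, with slope at least $1/2$. The standard normal
density is at most the square root of its upper tail. By Jensen's inequality, the
density of $S_i$ given $N$, at $y\ge x_0$, is at most
$$K\nu_i^{-1}\PP(S_i>y\mid N)^{1/2}\le K\nu_i^{-1}\exp(-cy^2/\nu_i^2).$$

Now condition on $\G$ in the strip, and let $S_i=y$ be attained at height
$v\in V_i$. Both $\G(u_0,v)$ and $\G(u_1,v)$ lie in $[y-\omega,y]$, where
$\omega=2\|N\|+3y\sqrt\delta$. On $[0,u_0]$ and on $[u_1,1]$, the process
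$\G(\cdot,v)$ consists of two independent Brownian bridges with variance rate
$v(1-v)$. By the reflection principle, both stay below $y$ with probability at
most
$$\frac{2y\omega}{v(1-v)u_0}\cdot\frac{2y\omega}{v(1-v)(1-u_1)}
\le Ky^2\omega^2\nu_i^{-4}.$$
Multiply the two bounds, integrate over $y\in(x,x+Y]$, and sum over $i$. The
result is at most $KY(\|N\|^2+\delta)$. The Cauchy--Schwarz inequality gives
\eqref{strip}.

\medskip
\noindent\textbf{Splitting $D$.} Call a level \emph{coarse} if $m\le J$ and
$A_\lambda=2^{5J/8-|\lambda|/2}$. There are $O(J^2)$ coarse levels. Every other
level has $m\ge5J/6$, and satisfies either $m>J$ or $A_\lambda=2^{5(J-m)/4}$.
Split $D$ into one part for each coarse level and two parts for each $m\ge5J/6$.
These two parts collect the other levels of the forms $(m,j)$ with $j\le m$ and
$(j,m)$ with $j<m$.

If $0<\|\G\|-x\le D$, then some part $D'$ satisfies
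\begin{equation}\label{part}
0<\|\G\|-x\le K\kappa D',\tag{A.2}
\end{equation}
where $\kappa=J^2$ for a coarse part and $\kappa=(1+|J-m|)^2$ otherwise.

\medskip
\noindent\textbf{The coarse parts.} We may assume that $|\eta_\lambda|\le\log n$
on all coarse levels. Then $D'\le K2^{-|\lambda|/2}\log n$. Given $\G$, the part
$D'$ is nonzero with probability at most $K\log n/A_\lambda$. By Lemma
\ref{l1}(b), the probability of \eqref{part} is
$\prec2^{-|\lambda|/2}/A_\lambda=2^{-5J/8}$. The total over the coarse levels is
$o(2^{-J/2})$.

\medskip
\noindent\textbf{The other parts.} By symmetry, consider the levels $(m,j)$. If
$\tau_1$ lies in a given dyadic interval of length $2^{-m}$, then
$$D'\le Y=K2^{-m/2}\sum_j2^{-j/2}\max_\lambda b_\lambda|\eta_\lambda|.$$
The maximum runs over the $O(2^j)$ indices of level $(m,j)$ whose first factor
has a support meeting that interval. These supports lie in one interval $I$ of
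length $O(2^{-m})$. The second moment of the maximum is at most $K(1+j)$. For
$m\le J$ it is also at most $K2^j2^{-5(J-m)/4}$. Use the second bound for
$j<3(J-m)$ and the first one otherwise. This gives
$$(\E Y^2)^{1/2}\le K2^{-J/2}(1+|J-m|)\,2^{-|J-m|/8}.$$
Apply \eqref{strip} to $K\kappa Y$, and sum over the $2^m$ dyadic intervals. The
probability of \eqref{part} is at most
$$K2^{-J/2}(1+|J-m|)^3\,2^{-|J-m|/8}+K2^{-2m}.$$
The sum over $m\ge5J/6$ is $O(2^{-J/2})$.
\end{proof}

Proposition \ref{p2} needs a quantitative form of the description of a Brownian
maximum in \cite{agp}. By a \emph{two-sided Bessel process} we mean the norm of a
three-dimensional Brownian motion indexed by $\mathbb R$ and vanishing at $0$.

\begin{lemma}\label{l3}
Let $n^c\le T\le n$. Let $A$ be a process on an interval made of at most $n$
pieces of length $T$. On these pieces, let it consist of independent Brownian
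bridges between prescribed values, with neighboring values differing by at most
$\sqrt T(\log n)^K$. Let $t^*$ maximize $A$. Then there are a two-sided Bessel
process $R$ and an event $\mathcal E$ with $\PP(\mathcal E^c)\le T^{-0.01}$, on
which
\begin{align*}
|A(t^*)-A(t^*+t)-R(t)|&\le T^{-0.2}&&\text{for }|t|\le2T^{0.1},\\
A(t^*)-A(t^*+t)&\ge T^{0.01}&&\text{for }|t|\ge T^{0.1}.
\end{align*}
Moreover, $\E[\Phi(t^*,R)\I_{\mathcal E}]\le2\E\Phi(t^\circ,R)$ for all
measurable $\Phi\ge0$. Here $t^\circ$ is independent of $R$, and its law is a
mixture of uniform laws on intervals of length $\ell$.
\end{lemma}

\begin{proof}
Let $S_i$ be the maximum on piece $i$. If the end values are $y_0$ and $y_1$,
then $\PP(S_i>y)=\exp\{-2(y-y_0)(y-y_1)/T\}$ for $y\ge y_0\vee y_1$. In the range
where $S_i$ lies w.o.p., its hazard rate is thus $\prec T^{-1/2}$. Let $S_i'$ be
the largest of the other maxima and of all prescribed values. It is independent
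of $S_i$. Up to a term smaller than any power of $1/n$,
$$\PP(S_i'<S_i\le S_i'+T^{0.45})\prec T^{-0.05}\,\PP(S_i>S_i').$$
The events on the right are disjoint. So, except with probability
$\prec T^{-0.05}$, the winning piece has $S_i>S_i'+T^{0.45}$. Within a piece,
$A(t)-A(t')\prec(1+|t-t'|)^{1/2}$ uniformly. We may therefore assume that $t^*$
is at distance at least $T^{0.85}$ from the ends of its piece.

Condition on all the $S_i$. Let $y_\pm\prec\sqrt T$ be the depths of the two ends
of the winning piece below the maximum. The position of $t^*$ in the piece has
density proportional to
$$\{t(T-t)\}^{-3/2}\exp\Big\{-\frac{y_-^2}{2t}-\frac{y_+^2}{2(T-t)}\Big\}.$$
At distance at least $T^{0.85}/2$ from the ends, its logarithmic derivative is
$\prec T^{-0.7}$. There, on any interval of length $\ell$, the density is at most
twice its average.

Given also $t^*$, the two sides of $A(t^*)-A(t^*+\cdot)$ in the piece are
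independent three-dimensional Bessel bridges from $0$ to $y_\pm$ \cite{agp}. A
side of duration $T'$ can be written as
$$\big|\beta(t)+(t/T')(y_\pm e-\beta(T'))\big|,$$
where $e$ is a unit vector and $\beta$ is a three-dimensional Brownian motion
independent of the conditioning variables. Take $R=|\beta|$ on each side. This
independence and the density bound give the last assertion. For $t\le2T^{0.1}$,
the bridge differs from $R$ by $\prec T^{0.1+0.5-0.85}$, which gives the first
inequality.

At an integer time at distance $j$ from the nearer end of $[0,T']$, the bridge is
the norm of a Gaussian vector whose independent coordinates have variance at
least $j/2$. It is below $2T^{0.01}$ with probability at most
$KT^{0.03}j^{-3/2}$. The sum over $j\ge T^{0.1}/2$ is $O(T^{-0.02})$. The bound
on increments extends this to noninteger times. Near the far ends, and on the
other pieces, the depth is at least $T^{0.45}/2$. This gives the second
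inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
By Lemma \ref{l1}(a), the increments of $\G$ on $Q$ have positive variance. So
$\G$ almost surely has a unique maximizer $\tau$ on $Q$ \cite[Lemma 2.6]{kp}.
Note that $\pi^+\prec1$, and that $\|\mu\|$, $\|D_h\G\|$ and $\Delta_h(\pm\mu)$
are $\prec\sqrt h$. Events of probability $O(n^{-c})$ may therefore be ignored.

\medskip
\noindent\textbf{Step 1: the weight of the central square.} Put
$$p(t)=\PP\big(\max_Q(\G-t\chi)\le x,\ \max_Q(-\G)\le x\big)
=\E\Psi\big(\max_Q(\G^\circ-t\chi),S^-\big).$$
This function is log-concave, and $p(0)\ge c$. Its right derivative at $0$ is
$\E[\pi^+\chi(\tau)]$. The event $\|\G-(x+\frac12)\chi\|<\min(x,\frac12)$ is
counted in $p(1)$ and not in $p(0)$. By the Cameron--Martin formula and Lemma
\ref{l1}(b), it has probability at least $c$. Hence
\begin{equation}\label{cen}
\E[\pi^+\chi(\tau)]\ge p(0)\log\{p(1)/p(0)\}\ge c.\tag{A.3}
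\end{equation}

\noindent\textbf{Step 2: isolating the maximum.} This step is in the spirit of
the winner gap bounds of Beier and V\"ocking \cite{bv}. Let $w=h^{0.9}$ and
$\epsilon=h^{0.34}$, and let $r$ be the least multiple of $w$ above $h^{0.6}$.
Call $z\in Q$ a \emph{near maximizer} if $\G(z)\ge\G(\tau)-\epsilon$. We show
that, except with probability $\prec\epsilon/\sqrt r\le h^{0.04}$, any two near
maximizers are within $r/2$ of each other in each coordinate.

Cut $Q$ into vertical strips of width $r/8$. Let $\varphi_i$ be the function
$\varphi$ of Section \ref{s33}, multiplied by a trapezoid in $z_1$ that equals
$1$ on strip $i$ and vanishes beyond its two neighbors. Lemma \ref{l1}(a) gives
$\G=\G_i+\xi_i\varphi_i$, where $\xi_i$ has standard deviation $\nu_i$ and
$1/\nu_i\prec r^{-1/2}$. Given $\G_i$, the event that $\tau$ lies in strip $i$ is
a half-line $\{\xi_i\ge y_i\}$. If $\xi_i>y_i+\epsilon$, then all near maximizers
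lie in these three strips. The hazard rate of $\xi_i$ is at most
$(1+\log n)/\nu_i$ below $\nu_i\log n$. Hence
$$\PP(y_i\le\xi_i\le y_i+\epsilon,\ \xi_i\le\nu_i\log n)
\prec\epsilon r^{-1/2}\,\PP(\tau\in\text{strip }i).$$
Sum over $i$, and repeat the argument with horizontal strips.

\medskip
\noindent\textbf{Step 3: locating the maximum from noisy data.} Let $\cF$ be
generated by $\xi$ and by the $\G(z)$, $z\in Q\cap w\mathbb Z^2$, each observed
with an independent centered normal error of standard deviation $h^{0.35}$. Let
$\hat z$ be the grid point with the largest observation. It is a near maximizer
w.o.p. The observations determine $S^\pm$ within $\prec h^{0.35}$. Substituting
these estimates into $\pi^+$ gives an $\cF$-measurable $\hat\pi$ with
$0\le\hat\pi\le1/\nu$. By Lemma \ref{l1}(b), $\E|\hat\pi-\pi^+|\prec h^{0.35}$.

It is thus enough to prove the proposition with $\hat\pi$ in place of $\pi^+$. By
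Step 2 and \eqref{cen},
\begin{equation}\label{pih}
\E\hat\pi\le K,\qquad\E[\hat\pi\chi(\hat z)]\ge c.\tag{A.4}
\end{equation}
The maximizers of the perturbed fields are also near maximizers w.o.p. If
$\hat z\notin[1/8,7/8]^2$, the perturbations vanish near $\hat z$, so
$\Delta_h(\pm\mu)=0$ outside an event that we ignore.

\medskip
\noindent\textbf{Step 4: the field near $\hat z$.} Fix a grid point
$z^0=(u_0,v_0)$ in $[1/8,7/8]^2$. The functions $\sigma_i=\{C_i(1-C_i)\}^{1/2}$
are Lipschitz near $z^0$, and are bounded below there by a constant
$\sigma_0>0$. For $|t|\le r$, put
$$B_1(t)=\int_{(u_0,u_0+t]\times[0,1]}
\frac{\I\{v\le v_0\}-C_1(u,v_0)}{\sigma_1(u,v_0)}\,dW(u,v),$$
with the usual sign convention for $t<0$. Define $B_2$ symmetrically. Both are
standard Brownian motions. Consider
$$\G(z^0+t)-\G(z^0)-\sigma_1(z^0)B_1(t_1)-\sigma_2(z^0)B_2(t_2),
\qquad t\in[-r,r]^2.$$
Its integrand with respect to $W$ is bounded on the square $z^0+[-r,r]^2$ and is
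$O(r)$ elsewhere. So this difference is uniformly $\prec r$.

Let $\beta_i$ be $B_i$ minus its linear interpolation on $w\mathbb Z$. The
covariance of $B_1(t)$ with $W(\I_{[0,z]})$ has derivative
$$\I\{u\le z_1\}\,\frac{C_1(u,v_0\wedge z_2)-C_1(u,v_0)C_1(u,z_2)}
{\sigma_1(u,v_0)},\qquad u=u_0+t.$$
If $z_1$ is a grid value or equals $1$, this is Lipschitz on each grid interval.
Hence $\mathrm{Cov}(\beta_i(t),\G(z))=O(w^2)$ at every grid point $z$. Also
$\mathrm{Cov}(\beta_i(t),\xi)\prec w$, since the integrand of $\beta_i(t)$ is
bounded and supported in one strip of width $w$.

Enlarge $\cF$ to $\cF_0$ by observing $\G$ again at the grid points on the two
lines through $z^0$, now with errors of standard deviation $h^{0.55}$. For
centered jointly Gaussian variables $\beta,O_1,O_2,\dots$, where $O_j$ contains
an independent error of variance $s_j^2$, the Cauchy--Schwarz inequality gives
$\mathrm{Var}\,\E[\beta\mid O]\le\sum_j\mathrm{Cov}(\beta,O_j)^2/s_j^2$. So
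$$\mathrm{Var}\,\E[\beta_i(t)\mid\cF_0]\prec
\frac{w^{-2}w^4+w^2}{h^{0.7}}+\frac{w^{-1}w^4}{h^{1.1}}\le3h^{1.1}.$$

We make two small changes. First, in $B_2$, replace $W$ on the square
$z^0+[-r,r]^2$ by an independent copy. This makes $B_2$ independent of $B_1$, and
the change has variance $O(r^2)$. Second, in the pair $(\beta_1,\beta_2)$,
replace the conditional mean given $\cF_0$ by an independent copy of that mean.
This preserves the law of the pair and makes it independent of $\cF_0$. The
interpolated parts of $B_1$ and $B_2$ can be read from $\cF_0$ within
$\prec h^{0.55}$. We conclude that, uniformly for $ht\in[-r,r]^2$,
$$h^{-1/2}\{\G(z^0+ht)-\G(z^0)\}-\sigma_1(z^0)A_1(t_1)-\sigma_2(z^0)A_2(t_2)
\prec h^{0.05}.$$
Here, given $\cF_0$, the processes $A_1$ and $A_2$ are independent and w.o.p.
satisfy the hypotheses of Lemma \ref{l3} with $T=w/h=h^{-0.1}$. These estimates
hold for all $z^0$ at once.

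\medskip
\noindent\textbf{Step 5: the change in the maximum.} On $\{\hat z=z^0\}$,
condition on $\cF_0$ and apply Lemma \ref{l3} independently to $A_1$ and $A_2$.
Let $\mathcal E$ be the intersection of the two resulting events, and put
\begin{gather*}
\tau^*=z^0+h(t_1^*,t_2^*),\qquad\tilde\mu(t)=h^{-1/2}\mu(\tau^*+ht),\\
R(t)=\sigma_1(z^0)R_1(t_1)+\sigma_2(z^0)R_2(t_2).
\end{gather*}
By Step 2, all the maxima are attained in $z^0+[-r,r]^2$. The perturbations are
$\prec\sqrt h$, so by Lemma \ref{l3} the maxima are attained within $hT^{0.1}$ of
$\tau^*$. Recall that $\int\psi=0$. Outside an event of total probability
$O(n^{-c})$, we obtain
$$\frac{\Delta_h(\pm\mu)}{a\sqrt h}=\min_{|t|_\infty\le T^{0.1}}
\Big\{\frac{R(t)}a-\chi(\hat z)(\psi*R)(t)\pm\tilde\mu(t)\Big\}+O(n^{-c}).$$
Let $V=-\chi(\hat z)(\psi*R)(0)$. The minimum lies between
$V\pm\tilde\mu(0)-\Lambda$ and $V\pm\tilde\mu(0)$, where
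$$\Lambda=\sup_{t\in\mathbb R^2}\big\{|\psi*R(t)-\psi*R(0)|
+|\tilde\mu(t)-\tilde\mu(0)|-R(t)/a\big\}.$$

Write $\E_0$ for expectation given $\cF_0$. Then $\E_0V^2\le K$. Since
$\E R_i(t)=|t|^{1/2}\E R_1(1)$, condition \eqref{ker} gives
\begin{equation}\label{V}
\E_0V=\chi(\hat z)(\sigma_1+\sigma_2)(z^0)\,(\sqrt2-1)\,\E R_1(1)
\int|t|^{1/2}k(t)\,dt\ge c\chi(\hat z).\tag{A.5}
\end{equation}

\noindent\textbf{Step 6: bounding $\Lambda$.} For $j\in\mathbb Z^2$, let
$\Gamma_j$ and $\Omega_j$ be the suprema over $j+[-1,1]^2$ of
$|\tilde\mu|+|\nabla\tilde\mu|$ and of $|\psi*R|+|\nabla\psi*R|$, respectively.
The $\Omega_j$ are bounded by local oscillations of $R$, so they have uniformly
Gaussian tails.

By the last assertion of Lemma \ref{l3}, we may bound expectations on
$\mathcal E$, at the cost of a factor $4$, as if $\tau^*$ were independent of $R$
and uniform on a square of side $\ell h$. Any translate of this square, enlarged
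by $2h$, meets $O(1)$ blocks. Under this law, $N_h(\mu)\le K_1$ therefore gives
$\E\Gamma_j^8\le K$ for every $j$. In particular,
$\E_0[|\tilde\mu(0)|\I_{\mathcal E}]\le K$.

Fix $y\in(0,1)$. Let $\rho_j>0$ be the infimum of
$\sigma_0\{R_1(t_1)+R_2(t_2)\}$ over $(j+[-1,1]^2)\setminus[-y,y]^2$. Put
$\Theta_j=\Gamma_0+\Omega_0+\Gamma_j+\Omega_j$. Then
\begin{align*}
\Lambda&\le2y\Theta_0+\sum_j(\Theta_j-\rho_j/a)_+\\
&\le2y\Theta_0+\sum_j(1+\Theta_j)^8\min\{1,(a/\rho_j)^7\}.
\end{align*}
Integrate out $\tau^*$, and apply H\"older's inequality to the $\Omega_j$. This
gives
\begin{equation}\label{Lam}
\E_0[\Lambda\I_{\mathcal E}]\le Ky+K\sum_j
\big(\E\min\{1,(a/\rho_j)^7\}\big)^{4/5}.\tag{A.6}
\end{equation}

For $i\ge2$, the infimum of $R_1$ on $[i-1,i+1]$ is at least $R_1(i-1)$ minus an
independent variable with Gaussian tails. It is thus below $u$ with probability
at most $K(1+u)^3i^{-3/2}$. The same holds for negative times and for $R_2$. Now
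use
$$\min\{1,(u+u')^{-7}\}\le\min\{1,u^{-7/2}\}\min\{1,u'^{-7/2}\}$$
and the independence of $R_1$ and $R_2$. For $a\le1$, the $j$th term of
\eqref{Lam} is at most $K\{(1+|j_1|)(1+|j_2|)\}^{-6/5}$, which is summable. By
dominated convergence the series tends to $0$ with $a$. It does not depend on
$n,C,h$ or $\mu$, and $y$ is arbitrary. Hence
$\E_0[\Lambda\I_{\mathcal E}]\le\epsilon(a)$, where $\epsilon(a)\to0$ as $a\to0$.

\medskip
\noindent\textbf{Conclusion.} The terms $\pm\tilde\mu(0)$ cancel in
$\Delta_h(\mu)+\Delta_h(-\mu)$. By the Cauchy--Schwarz inequality, the ignored
events contribute $o(1)$ to $\E[\hat\pi V]$. From \eqref{pih} and \eqref{V} we
obtain
\begin{align*}
\E\big[\hat\pi\{\Delta_h(\mu)+\Delta_h(-\mu)\}\big]
&\ge a\sqrt h\,\{c-K\epsilon(a)-o(1)\},\\
\E\big[\hat\pi|\Delta_h(\mu)|\big]&\le a\sqrt h\,\{K+K\epsilon(a)+o(1)\},
\end{align*}
where $c$ and $K$ do not depend on $a$. Choose $a$ with $K\epsilon(a)\le c/2$.
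\end{proof}

\begin{thebibliography}{99}

\bibitem{and} Anderson, T.W. (1955). The integral of a symmetric unimodal
function over a symmetric convex set and some probability inequalities.
\textit{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem{agp} Asmussen, S., Glynn, P. and Pitman, J. (1995). Discretization error
in simulation of one-dimensional reflecting Brownian motion. \textit{Ann. Appl.
Probab.} 5, 875--896.

\bibitem{bsl} Ba, D., Seck, C.T. and Lo, G.S. (2016). Strong approximation for
the deviation of kernel copula estimators. arXiv:1611.05420.

\bibitem{bsl2} Ba, D., Seck, C.T. and Lo, G.S. (2016). Asymptotic confidence
bands for copulas based on the transformation kernel estimator. arXiv:1608.05460.

\bibitem{bv} Beier, R. and V\"ocking, B. (2006). Typical properties of winners
and losers in discrete optimization. \textit{SIAM J. Comput.} 35, 855--881.

\bibitem{bog}Ogachev, V.I. (1998). \textit{Gaussian Measures}. American
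Mathematical Society, Providence.

\bibitem{ch} Chen, S.X. and Huang, T.-M. (2007). Nonparametric estimation of
copula functions for dependence modelling. \textit{Canad. J. Statist.} 35,
265--282.

\bibitem{cckk} Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022).
Improved central limit theorem and bootstrap approximations in high dimensions.
\textit{Ann. Statist.} 50, 2562--2586.

\bibitem{cdv} Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the
interval and fast wavelet transforms. \textit{Appl. Comput. Harmon. Anal.} 1,
54--81.

\bibitem{deh} Deheuvels, P. (1979). La fonction de d\'ependance empirique et ses
propri\'et\'es. \textit{Acad. Roy. Belg. Bull. Cl. Sci.} 65, 274--292.

\bibitem{dkw} Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic
minimax character of the sample distribution function and of the classical
multinomial estimator. \textit{Ann. Math. Statist.} 27, 642--669.

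\bibitem{fal} Falk, M. (1983). Relative efficiency and deficiency of kernel type
estimators of smooth distribution functions. \textit{Statist. Neerlandica} 37,
73--83.

\bibitem{frw} Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2004). Weak
convergence of empirical copula processes. \textit{Bernoulli} 10, 847--860.

\bibitem{gm} Gijbels, I. and Mielniczuk, J. (1990). Estimating the density of a
copula function. \textit{Comm. Statist. Theory Methods} 19, 445--464.

\bibitem{gn1} Gin\'e, E. and Nickl, R. (2010). Adaptive estimation of a
distribution function and its density in sup-norm loss by wavelet and spline
projections. \textit{Bernoulli} 16, 1137--1163.

\bibitem{gn2} Gin\'e, E. and Nickl, R. (2010). Confidence bands in density
estimation. \textit{Ann. Statist.} 38, 1122--1170.

\bibitem{gl} Golubev, G.K. and Levit, B.Y. (1996). On the second order minimax
estimation of distribution functions. \textit{Math. Methods Statist.} 5, 1--31.

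\bibitem{kp} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \textit{Ann.
Statist.} 18, 191--219.

\bibitem{kmt} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation
of partial sums of independent RV's, and the sample DF. I. \textit{Z. Wahrsch.
Verw. Gebiete} 32, 111--131.

\bibitem{lep} Lepski, O.V. (1990). On a problem of adaptive estimation in
Gaussian white noise. \textit{Theory Probab. Appl.} 35, 454--466.

\bibitem{low} Low, M.G. (1997). On nonparametric confidence intervals.
\textit{Ann. Statist.} 25, 2547--2554.

\bibitem{ogv} Omelka, M., Gijbels, I. and Veraverbeke, N. (2009). Improved kernel
estimation of copulas: weak convergence and goodness-of-fit testing. \textit{Ann.
Statist.} 37, 3023--3058.

\bibitem{rei} Reiss, R.-D. (1981). Nonparametric estimation of smooth
distribution functions. \textit{Scand. J. Statist.} 8, 116--119.

\bibitem{rs} R\'emillard, B. and Scaillet, O. (2009). Testing for equality
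between two copulas. \textit{J. Multivariate Anal.} 100, 377--386.

\bibitem{rio} Rio, E. (1994). Local invariance principles and their application
to density estimation. \textit{Probab. Theory Related Fields} 98, 21--45.

\bibitem{seg} Segers, J. (2012). Asymptotics of empirical copula processes under
non-restrictive smoothness assumptions. \textit{Bernoulli} 18, 764--782.

\bibitem{skl} Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et
leurs marges. \textit{Publ. Inst. Statist. Univ. Paris} 8, 229--231.

\bibitem{stu} Stute, W. (1984). The oscillation behavior of empirical processes:
the multivariate case. \textit{Ann. Probab.} 12, 361--379.

\end{thebibliography}

% Typographical correction: the author of reference [bog] is V.I. Bogachev.
\end{document}
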